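# A Short Proof of Coverage for Simulated Coherent Risk Measures

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A coherent risk measure built from finitely many generalized scenarios is the largest of several expectations. Lesnevski (2006) gave five simulation algorithms for enclosing it in a confidence interval of prescribed width. We prove their coverage guarantees together, by one orthogonal projection and a union bound, under a normal linear model for the control variates and with normally distributed differences between scenarios. Three algorithms are covered without modification. In each of the other two, the original proof treats a data-dependent quantity as a constant. We prove the guarantee, with the original error bounds, once that quantity is fixed beforehand, and we show by counterexample that it is otherwise false. We also justify the chi-squared sample size that the algorithms use, which the original analysis treats as an approximation.

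# CHAPTER 1. Introduction

A risk manager who specifies $k$ probability measures and reports the worst expected loss is using a coherent risk measure in the sense of Artzner et al. (1999). When the expectations are simulated, most of the effort should go to the few measures, or "systems," that might attain the maximum. Lesnevski (2006) achieves this by screening with common random numbers, by control variates, and by restarting; see also Lesnevski et al. (2007, 2008). The dissertation's main theoretical claim is that the resulting fixed-width intervals have their nominal coverage. We mark its numbering with the prefix L, so the claim consists of Propositions L-B.2.1–L-B.2.4 and L-B.3.1. All our comparisons are with the dissertation's text.

The existing argument has three layers. Proposition L-3.1.1 reduces coverage to tail bounds given by two auxiliary functions. Those bounds are imported from Proposition 4 of Nelson and Staum (2006), which holds the distribution theory of the two-stage control-variate estimator. Each algorithm then receives its own proof, the adaptive one by way of a random subproblem with its own best system.

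*This paper replaces all three layers, including the imported one, with two short proofs.* The error of the control-variate estimator behaves like that of an ordinary average of $\|u\|^2$ observations, where $u$ is the part of the all-ones vector orthogonal to the controls. Orthogonality gives the independence we need, and rotational symmetry gives the law of $\|u\|^2$. No inverse covariance matrix or multivariate sampling theorem appears. A union bound that follows one fixed best system then treats all the algorithms at once.

The ingredients have a long history. Conditioning on a pilot variance is due to Stein (1945), and Chen and Dudewicz (1976) used two-stage sampling for the largest mean. The sample sizes below, and the idea of reserving some error for the controls, come from Nelson and Staum (2006). Splitting error between screening and a later stage follows Nelson et al. (2001), restarting appears in Boesel et al. (2003), and our event inclusions are those of Section L-3.1. The projection formula is that of Frisch and Waugh (1933); see Portier and Segers (2019) for the control-variate estimator as a regression intercept. The symmetry argument is the classical geometric treatment of the statistic of Hotelling (1931), whose projection form is also used by Li et al. (2026). Our contribution is to combine these into a short, complete proof, and to supply the extension and counterexamples of Appendix B.

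Chapter 2 states the result and Appendix A proves it for the sample size analyzed in the dissertation. We do not treat the preliminary procedures for independent systems in Chapter L-2.

# CHAPTER 2. A General Procedure with Guaranteed Coverage

## 2.1. The Framework

Replication $j$ supplies an output $X_{ij}$ and a vector $C_{ij}$ of $q_i\ge0$ controls for each system $i=1,\dots,k$. Replications are independent and identically distributed (i.i.d.), while systems may be dependent within a replication. We make two assumptions.

**(A1)** $X_{ij}=\mu_i+(C_{ij}-\xi_i)'\beta_i+\eta_{ij}$, where $C_{ij}$ is nonsingular normal with known mean $\xi_i$, and $\eta_{ij}\sim\mathcal N(0,\tau_i^2)$ is independent of $C_{ij}$.

**(A2)** If screening is used, each difference $X_{hj}-X_{ij}$ is normal, possibly with zero variance.

The dissertation states (A1), and it uses (A2) when it declares the screening statistics normal in the proof of Proposition L-B.2.2. Normal marginals would not suffice. One can couple $X_1\sim\mathcal N(0,1)$ and $X_2\sim\mathcal N(-\delta,1)$ so that $X_2=X_1+\delta$ with probability $1-O(\delta)$, and screening then almost always discards the better system.

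The user chooses a width $L>0$ and error bounds $\alpha_a,\alpha_b\in(0,1/2)$. Screening receives error $\alpha_I=\alpha_1+\alpha_2<\alpha_b$, divided between two phases. The controls receive $0<\alpha_C<\min\{\alpha_a/k,\alpha_b-\alpha_I\}$, with $\alpha_C=0$ allowed if there are none. We write $t_{\nu,p}$ and $\chi^2_{\nu,p}$ for $p$ quantiles, and $[k]$ for a fixed index of the largest mean.

## 2.2. The Procedure

A *look* of size $s\ge2$ and level $\gamma\in(0,1/2)$ permits system $h$ to eliminate system $i$ if

$$\bar X_h-\bar X_i>t_{s-1,1-\gamma}\,S_{hi}/\sqrt s. \tag{2.1}$$

The averages, and the sample standard deviation $S_{hi}$ of the differences, use the first $s$ replications of the current phase. Systems are eliminated only in this way, and at least one is kept. The choice of which comparisons to carry out may depend on the data arbitrarily.

1. **Phase I (optional).** Screen using a list of looks, fixed in advance, whose levels satisfy $(k-1)\sum\gamma\le\alpha_1$. At a finite stopping time, record the set $J$ of survivors and put $K=|J|$. If this phase is omitted, $J=\{1,\dots,k\}$.

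2. **Design.** Using Phase I data only, choose a second list of looks with $(K-1)\sum\gamma\le\alpha_2$, pilot sizes $n_i\ge q_i+3$, and an integer $1\le\nu\le\min_{i\in J}(n_i-q_i-1)$. Define $a,b,c>0$ by
$$ca=t_{\nu,\,1-\alpha_a/K+\alpha_C},\qquad cb=t_{\nu,\,1-\alpha_b+\alpha_I+\alpha_C},\qquad a+b=L. \tag{2.2}$$

3. **Phase II.** Use fresh replications. For $i\in J$, let $S_i^2$ be the residual variance, on $n_i-q_i-1$ degrees of freedom, from regressing the first $n_i$ outputs on a constant and $C_{ij}-\xi_i$. Put
$$N_i=\min\{n\ge n_i:\ n\ge c^2S_i^2(1+f_i(n))\}, \tag{2.3}$$
where $f_i(n)$ is the $1-\alpha_C$ quantile of a ratio $\chi^2_{q_i}/\chi^2_{n-q_i}$ of independent variables, and $f_i=0$ if $q_i=0$. Let $\widehat\mu_i$ be the intercept of the same regression over the first $N_i$ replications. Screen $J$ using the second list, leaving a set $I$.

4. **Output.** Report $[\max_{i\in I}\widehat\mu_i-a,\ \max_{i\in I}\widehat\mu_i+b]$.

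Sampling of an eliminated system may stop, but its $\widehat\mu_i$ is still a well-defined random variable.

Equation (2.3) rearranges the exact sample size for which the dissertation asserts its guarantees, as explained just before Proposition L-B.2.2. Its implementations substitute

$$N_i=\max\{n_i,\lceil c^2S_i^2+\chi^2_{q_i,1-\alpha_C}\rceil\}, \tag{2.4}$$

with the chi-squared term omitted when $q_i=0$.

**Proposition 2.2.1.** *Under (A1) and (A2), the procedure above, with either (2.3) or (2.4), satisfies*

$$\Pr\Big\{\mu_{[k]}\ge\max_{i\in I}\widehat\mu_i-a\Big\}\ge1-\alpha_a, \tag{2.5}$$

$$\Pr\Big\{\mu_{[k]}\le\max_{i\in I}\widehat\mu_i+b\Big\}\ge1-\alpha_b. \tag{2.6}$$

## 2.3. The Five Algorithms

The table uses the dissertation's notation: $N(\ell)$ is the cumulative sample size at stage $\ell$, and $M$ is the stage that follows the initial screening.

| Algorithm | Phase I looks | Phase II looks | Pilot size |
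|---|---|---|---|
| Standard (L-A.1) | none | none | $n_0$ |
| Two-stage (L-A.2) | none | one, level $\frac{\alpha_I}{k-1}$ | $n_0$ |
| Early stopping (L-A.3), corrected | none | $m$, level $\frac{\alpha_I}{m(k-1)}$ | $N(\ell^*)$ |
| Restarting (L-A.4) | $m$, level $\frac{\alpha_I}{m(k-1)}$ | none | chosen in Phase I |
| Adaptive (L-4.1, L-A.5), corrected | $m$, level $\frac{\alpha_I}{2m(k-1)}$ | $P$, level $\frac{\alpha_I}{2P(K-1)}$ | $N(M)-N(M-1)$ |

Where the dissertation's descriptions differ from one another, we follow Sections L-3.2 and L-B.2. Thus screening removes the system with the smaller average, final samples include the pilot, and the bound $q$ on the number of controls is fixed before the pilot is drawn. The two corrections are these.

- **Early stopping.** The printed algorithm raises $N_i$ to at least the random screening size $N(M-1)$. We keep $N_i$ as in (2.3) or (2.4), and leave any surplus screening observations out of $\widehat\mu_i$.
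- **Adaptive.** The printed algorithm computes $P$ from Phase II data that also enter the screening tests. We choose $P$ from Phase I data and make at most $P$ looks. Alternatively, one may allow unlimited looks and replace $P$ by $r(r+1)$ at the $r$th, since $\sum_{r\ge1}1/(r(r+1))=1$.

Without correction, Propositions L-B.2.3 and L-B.3.1 are false, even for jointly normal data. Sections B.2 and B.3 give the counterexamples.

## 2.4. Conclusions

Under (A1) and (A2), coverage rests on two features of the design. Given Phase I, each final sample size depends only on that system's pilot residual variance. Each screening level is set before the data it tests are seen. The counterexamples each violate one of these conditions. They use extreme parameters and do not contradict the coverage observed in the dissertation's experiments.

# APPENDIX A. Proofs

This appendix proves Proposition 2.2.1 for the exact sample size (2.3). We use only Student's $t$ statistic and two properties of a standard normal vector: its law is rotation invariant, and its projections onto orthogonal subspaces are independent.

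## A.1. Validity of the Estimators

**Proposition A.1.1.** *Assume (A1), fix $c>0$, $n_i$ and $1\le\nu\le n_i-q_i-1$, and use (2.3). For each $y>0$ and either sign,*

$$\Pr\{\pm(\widehat\mu_i-\mu_i)>y\}\le\Pr\{t_\nu>cy\}+\alpha_C.$$

**Proof.** Drop the index $i$ except on $n_i$, and put $d=n_i-q-1$. If $\tau=0$ the estimator is exact, so suppose $\tau>0$. Let $g(s)=\Phi(-y\sqrt s/\tau)$, a decreasing convex function of $s\ge0$.

Fix $n\ge n_i$. Let $V\subset\mathbb R^n$ be spanned by the $q$ columns of values $C_j-\xi$, and let $u$ be the projection of the all-ones vector $\mathbf 1$ onto $V^\perp$. Taking the inner product of the output vector with $u$ removes both the controls and the least-squares residuals, and $u'\mathbf 1=\|u\|^2$. The intercept from $n$ replications therefore satisfies

$$\widehat\mu(n)-\mu=\frac{u'\eta}{\|u\|^2}=\frac{\tau Z}{\|u\|},\qquad Z:=\frac{u'\eta}{\tau\|u\|}.$$

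The pilot residual vector, padded with zeros, is the projection of $\eta$ onto a $d$-dimensional space orthogonal to $\mathbf 1$ and $V$, hence to $u$. So, given the controls, $Z\sim\mathcal N(0,1)$ and $S^2\sim\tau^2\chi^2_d/d$ are independent. These laws do not involve the controls, so $Z$, $S$ and $u$ are mutually independent.

The law of $V$ is rotation invariant, so the squared distance from a unit vector to $V$ has the same law for every unit vector. Replacing $\mathbf 1/\sqrt n$ by an independent normalized Gaussian vector and conditioning on $V$ gives

$$\|u\|^2\overset{d}{=}\frac{nB}{A+B},\qquad A\sim\chi^2_q,\quad B\sim\chi^2_{n-q}\quad\text{independent}.$$

Now condition on $S$, which fixes $N=n$. By (2.3), $nB/(A+B)<c^2S^2$ requires $A/B>f(n)$, which has probability at most $\alpha_C$. Hence

$$\Pr\{\pm(\widehat\mu-\mu)>y\mid S\}=\mathrm E\,g\Big(\frac{nB}{A+B}\Big)\le g(c^2S^2)+\alpha_C. \tag{A.1}$$

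Finally, $\mathrm E\,g(c^2S^2)=\Pr\{t_d>cy\}$. This is nonincreasing in $d$ by Jensen's inequality, because a mean of $d+1$ squared normals is the average of its leave-one-out means. Since $d\ge\nu$, the result follows. □

## A.2. Validity of the Procedure

**Proof of Proposition 2.2.1.** Because $\mu_h\le\mu_{[k]}$, Inequality (2.1) with $i=[k]$ is the rejection region of a one-sided $t$ test of a true hypothesis. It has probability at most $\gamma$, and it never occurs if the difference is constant. Summing over competitors and Phase I looks gives $\Pr\{[k]\notin J\}\le\alpha_1$.

Condition on Phase I. The set $J$ and the design become constants. Since Phase I ends at a stopping time, the Phase II replications remain i.i.d. with their original law.

If the lower limit exceeds $\mu_{[k]}$, then $\widehat\mu_i-\mu_i>a$ for some $i\in J$. By Proposition A.1.1 and (2.2), each of these $K$ events has conditional probability at most $\alpha_a/K$. This proves (2.5).

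If $[k]\in J$ and the upper limit is below $\mu_{[k]}$, then either Phase II eliminates $[k]$ or $\mu_{[k]}-\widehat\mu_{[k]}>b$. The first event has conditional probability at most $\alpha_2$, by the same sum over looks. The second has conditional probability at most $\alpha_b-\alpha_I$, by Proposition A.1.1. The upper limit thus fails with probability at most $\alpha_1+\alpha_2+(\alpha_b-\alpha_I)=\alpha_b$. □

# APPENDIX B. Variants

Nothing here is needed for Appendix A. The first section extends the guarantee to (2.4), and the other two show that the uncorrected algorithms can fail.

## B.1. The Chi-Squared Sample Size

**Proposition B.1.1.** *If $n_i\ge q_i+3$, Proposition A.1.1 also holds with (2.4). Consequently, so does Proposition 2.2.1.*

**Proof.** Only the inequality in (A.1) used the form of the rule, and the rules agree when $q=0$. Let $q\ge1$, $x=\chi^2_{q,1-\alpha_C}$ and $U=nA/(A+B)$. Rule (2.4) gives $n-x\ge c^2S^2>0$. Put $\psi(v)=(v-x)_+/(n-x)$. Since $g$ is decreasing and convex with $g(0)=1/2$,

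$$g(n-U)\le g(n-x)+\tfrac12\psi(U)\le g(c^2S^2)+\tfrac12\psi(U).$$

It suffices to show that $\mathrm E\psi(U)\le2\alpha_C$.

The variable $U$ is independent of $A+B\sim\chi^2_n$. Thus $h(v):=\Pr\{A>x\mid U=v\}$ satisfies $\mathrm Eh(U)=\alpha_C$ and, for $x<v<n$,

$$h(v)=\Pr\{\chi^2_n>nx/v\}\ge\Pr\{\chi^2_n>n-(v-x)\}.$$

The median of $\chi^2_n$ exceeds $n-2/3$ (Chen and Rubin, 1986). For $n\ge4$, its density is at most the maximum of the $\chi^2_4$ density, which is $1/(2e)<1/4$. Hence $h(v)\ge1/3$ on $(x,n)$, and $h(v)\ge1/2$ if also $v-x\ge2/3$.

If $n-x\ge1$, then $\psi(v)\le\min\{1,(v-x)_+\}\le2h(v)$ on $(0,n)$, and we are done. If $n-x<1$, the density of $U$ decreases on $(x,n)$, because there its logarithmic derivative is

$$\frac{q-2}{2v}-\frac{n-q-2}{2(n-v)}<\frac12-\frac12=0.$$

Then $\mathrm E\psi(U)\le\frac12\Pr\{U>x\}\le\frac32\mathrm Eh(U)\le2\alpha_C$. □

## B.2. Estimation at the Early Stopping Time

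**Proposition B.2.1.** *For some admissible parameters and jointly normal outputs, the uncorrected Algorithm L-A.3 violates (2.6).*

**Proof.** Take $k=2$, no controls, $\alpha_C=0$, $m=3$ and $\ell^*=1$, with looks of sizes $n/2$, $n$ and $2n$. Let $\alpha_b=\Phi(-1)+\alpha_I$ and $w=\Phi^{-1}(1-\alpha_I/3)$, with $\alpha_I$ small. Choose $L$ so that $c^2=n$. For standard normal $Y$, put

$$X_1=Y,\qquad X_2=2Y-(w-1)/\sqrt n.$$

System 1 is best. Let $Z_s$ be $\sqrt n$ times the average of the first $sn$ values of $Y$. The joint law of $Z_{1/2},Z_1,Z_2$ does not depend on $n$ or $w$.

Let $n\to\infty$. Then $b\sqrt n\to1$, and the sample variances of $Y$ tend to 1. In the limit, the look of size $sn$ eliminates system 2 when $Z_s<-1+w(1-s^{-1/2})$, and system 1 when $Z_s>-1+w(1+s^{-1/2})$. Outside an event whose probability vanishes as $w\to\infty$, system 1 is therefore the sole survivor. Screening stops at size $n$ if $Z_1<-1$, and at size $2n$ otherwise.

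In the first case the final sample size is $n+o_p(n)$, so $\sqrt n\,\widehat\mu_1=Z_1+o_p(1)$ by Kolmogorov's maximal inequality. In the second it is $2n$ with probability tending to one, and then $\sqrt n\,\widehat\mu_1=Z_2$. As $n\to\infty$ and then $\alpha_I\to0$, the probability that the upper limit fails tends to

$$\Pr\{Z_1<-1\}+\Pr\{Z_1\ge-1,\ Z_2<-1\}>\Phi(-1),$$

whereas $\alpha_b\to\Phi(-1)$. □

## B.3. A Data-Dependent Number of Looks

In Section L-4.1, take $k=2$, $m=1$, $n_0=4$ and an integer growth factor $R$. Phase II then has looks of sizes $s_r=4R^{r-1}(R+1)-4$, and its pilot size is $s_1=4R$. If both required Phase II sample sizes lie in $(s_r,s_{r+1}]$, the printed rule sets $P=r$. It then compares the systems at looks $1,\dots,r$, each at level $\alpha_I/(2r)$.

**Proposition B.3.1.** *For some admissible parameters and jointly normal data satisfying (A1), the uncorrected adaptive algorithm violates (2.6), under either sample size rule.*

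**Proof.** Put $\gamma=2^{-s_1}$, $\alpha_I=2\gamma$, $\alpha_C=\gamma/10$ and $\alpha_a=\alpha_b=2.2\gamma$. Choose $L$ so that $c^2=2s_2$ when $K=2$. With $Y,W$ independent standard normals and $\varepsilon>0$, let

$$\begin{aligned}
C_1&=W, & X_1&=(\varepsilon^{-3}-\varepsilon)C_1+Y,\\
C_2&=W+\varepsilon Y,\qquad & X_2&=-\varepsilon^{-1}+\varepsilon^{-3}C_2+(Y-\varepsilon W).
\end{aligned}$$

Assumption (A1) holds, system 1 is best, and $X_2-X_1=\varepsilon^{-2}(Y-\varepsilon)$.

First let $\varepsilon\to0$ with $R$ fixed. Almost surely, the screening statistics converge to the $t$ statistics of $Y$. Both pilot variances converge to $Q$, the residual variance of $Y$ regressed on $W$ over the pilot. The estimate $\widehat\mu_2$ tends to $-\infty$, so the upper limit fails whenever system 1 is eliminated. Ties with thresholds have probability zero. By Fatou's lemma, it is enough to show that the limiting procedure eliminates system 1 with probability above $2.2\gamma$ for large $R$.

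Let $\theta_n$ be the angle between $\mathbf 1$ and the vector of the first $n$ Phase II values of $Y$. Their $t$ statistic is $\sqrt{n-1}\cot\theta_n$. The angle has density proportional to $\sin^{n-2}\theta$ on $(0,\pi)$, so

$$\Pr\{\sin\theta_n<\rho\}=\rho^{\,n+o(n)}\qquad(0<\rho<1). \tag{B.1}$$

As $R\to\infty$, we have $\log(1/\alpha_C)=O(R)=o(s_2)$. Hence $\chi^2_{1,1-\alpha_C}=o(s_2)$. Also $f_i(n)$ is the $1-\alpha_C$ quantile of $\cot^2\theta_n$, so by (B.1) it tends to zero uniformly for $n\ge s_2/4$. Under either rule, therefore, $N_i\sim2s_2Q$ uniformly for $Q\in[1/8,2]$.

For $r=1,2$, let $E_r$ be the event that the $t$ statistic at size $s_r$ exceeds $t_{s_r-1,1-\gamma/r}$. Then $\Pr(E_r)=\gamma/r$. By (B.1), $\sin\theta_{s_1}\to1/2$ in probability given $E_1$, and $\sin\theta_{s_2}\to1$ in probability given $E_2$. Writing $v_r$ for the sample variance of $Y_1,\dots,Y_{s_r}$, we have

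$$Q=\frac{Q}{v_r}\cdot\frac{Y_1^2+\dots+Y_{s_r}^2}{s_r-1}\cdot\sin^2\theta_{s_r}.$$

The first factor depends only on $W$ and the direction of the centered sample, and the second only on the sample's length. Each is thus independent of $E_r$, and each tends to 1 in probability. Consequently $Q\to1/4$ given $E_1$, and $Q\to1$ given $E_2$.

Let $E_1^-$ be the mirror image of $E_1$ under $Y\mapsto-Y$. By symmetry, $Q\to1/4$ given $E_1^-$ too. The disjoint events

$$G_1=E_1\cap\{0.2<Q<0.3\},\qquad G_2=\big(E_2\cap\{0.9<Q<1.1\}\big)\setminus E_1^-$$

therefore have probabilities $(1-o(1))\gamma$ and $(1/2-o(1))\gamma$. For large $R$, on $G_1$ we have $P=1$, and the first look eliminates system 1. On $G_2$ we have $P=2$, system 2 survives the first look, and system 1 is eliminated by the second.

Phase I is independent of these events. It eliminates each system with probability $\gamma$ and otherwise keeps both. The total probability of eliminating system 1 is thus at least

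$$\gamma+(1-2\gamma)\big(\tfrac32-o(1)\big)\gamma=\big(\tfrac52-o(1)\big)\gamma,$$

which exceeds $2.2\gamma$ for large $R$. □

The lower guarantee (2.5) does hold for the uncorrected adaptive algorithm, because its proof in Section A.2 does not use the screening levels.
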